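# Compact Enumeration of Safe Regions by Disjoint Boxes Is NP-Hard in Large Fixed Dimension, Even with Weak Coverage and Safety Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The *AllDNN-Verification* problem asks for the regions of the input domain on which a Deep Neural Network (DNN) satisfies a safety property. Probabilistic solvers such as ε-ProVe return disjoint axis-parallel boxes that are mostly safe and cover part of the safe set. We ask whether these relaxations make it possible to find a short answer efficiently whenever one exists, and we show that they do not. There is a constant $\gamma>0$ such that the following holds in every sufficiently large fixed input dimension $d$. Given a ReLU network whose safe set is exactly a disjoint union of $m$ boxes, it is NP-hard to find $m^{d^\gamma}$ disjoint boxes that cover a fraction $d^{-\gamma}$ of the safe set, even if only a fraction $d^{-\gamma}$ of each box has to be safe. On the same instances, $m^d$ disjoint boxes or $O(dm\log m)$ overlapping boxes describing the safe set exactly can be found in polynomial time.

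## Introduction

A verifier that answers *unsafe* says little about where a DNN can still be trusted. For this reason, Marzari et al. (2024) proposed to enumerate the safe regions of the input domain. The exact problem is #P-hard, so their algorithm ε-ProVe relaxes it in two ways: it may miss part of the safe set, and each of its disjoint boxes need only be safe on a fraction $R$ of its volume.

Such an answer is useful only if it is short. The analysis of ε-ProVe bounds the number of boxes by the size $\epsilon^{-d}$ of the full grid, however simple the safe set is. Fragmentation also occurs in practice, and it led Marzari et al. (2026) to design RF-ProVe, which returns overlapping boxes. One may still hope that a better splitting heuristic, or a different method, could return a number of *disjoint* boxes polynomial in the optimum.

The #P-hardness of exact counting does not settle this. Neither does the hardness of exact partitioning, since a relaxed solver can drop the awkward parts of the safe set.

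We show that no such method exists unless P = NP. For every exponent $g$ there is a fixed dimension in which $m$ perfectly safe boxes partition the safe set, yet it is NP-hard to find $m^g$ disjoint boxes, each 1% safe, that cover 1% of it. Our contributions are the following:

- We prove that the best exponent attainable in polynomial time is $d^{\Theta(1)}$ in large fixed dimension $d$, for grid-aligned safe sets and unless P = NP. The lower bound allows coverage and safety rate as low as $d^{-\gamma}$.
- We show that disjointness is the source of the difficulty. Hardness persists when the solver is given an exact cover by $m$ boxes whose overlaps have vanishing relative volume.
- We introduce a tournament gadget that stores a value in a few coordinates. The value is cheap to certify where it is present, but typical large boxes cannot rule out its presence. This is what makes the reduction robust to partial coverage.

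## Preliminaries

### AllDNN-Verification

An instance is a tuple $\mathcal T=\langle\mathcal N,\mathcal P,\mathcal Q\rangle$ consisting of a network, a precondition and a postcondition. We normalize it so that the safe set is
$$\Gamma=\{x\in[0,1]^d:\mathcal N(x)\ge 0\}.$$
We write $|\Gamma|$ for its volume.

A *box* is a product of intervals. It is *$\epsilon$-aligned* if all endpoints are multiples of $\epsilon$. Boxes are *disjoint* if their interiors are. The *safety rate* of a box $r$ is $|r\cap\Gamma|/|r|$, and $\|\mathcal R\|$ is the sum of the volumes in a family $\mathcal R$.

**Example 1.** Let $\Gamma\subseteq[0,1]^2$ be the union of $a$ horizontal and $a$ vertical evenly spaced strips of width $1/(2a)$. It has $(a-1)^2$ holes, and in any partition each corner of a hole is a corner of a box. Hence a partition needs at least $(a-1)^2$ boxes. However, the $a$ horizontal strips are disjoint and already cover two thirds of $\Gamma$. A lower bound for exact partitions can therefore disappear under partial coverage.

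### Related Work

Marzari et al. (2023) proved that counting violations is #P-hard. Zhang, Wang, and Kwiatkowska (2024) under-approximate safe sets by disjoint polytopes. The guarantees of ε-ProVe and RF-ProVe concern coverage and safety, and do not compare the size of the output with the optimum.

The closest hardness results concern exact representations. Minimum box partition is polynomial in the plane and NP-complete in dimension three (Dielissen and Kaldewaij 1991). Bshouty and Burroughs (2003) showed that, in constant dimension, approximately minimizing axis-parallel representations is equivalent to learning them properly. We know of no published result that gives an unbounded exponent for disjoint boxes in fixed dimension while allowing most of the set to be dropped.

Our proof borrows several ideas:

- Turning label consistency into a covering condition goes back to Lund and Yannakakis (1994).
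- Lemma 5 uses the decomposition into blockwise-dense sources of Göös et al. (2016). It combines this with a weak form of the spread lemma (Alweiss et al. 2021), in the manner of Lovett et al. (2022).
- Storing the location of a certificate inside the input is inspired by pointer functions (Göös, Pitassi, and Watson 2018), cheat sheets (Aaronson, Ben-David, and Kothari 2016), and the unambiguous DNFs of Balodis et al. (2021).

### Label Cover

A *Label Cover* instance is a biregular bipartite graph $(\mathcal A,\mathcal B)$ with a map $\pi_{ab}:\Sigma\to\Sigma'$ on each edge. A labeling $\ell$ satisfies the edge $ab$ if $\pi_{ab}(\ell_a)=\ell_b$. We use the following standard consequence of the PCP and parallel repetition theorems (Arora et al. 1998; Raz 1998; Feige 1998).

> For every fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies less than a fraction $\delta$ of the edges. This holds with degrees and alphabet sizes at most $(1/\delta)^{O(1)}$.

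Throughout, $O(1)$ in an exponent denotes an absolute constant.

## The Compact AllDNN-Verification Problem

We state the requirements on the output in a very permissive form.

**Definition 1 (Weak enumeration).** A family $\mathcal R$ of disjoint boxes is a *$g$-weak enumeration* of $\Gamma$ if
$$\Big|\Gamma\cap\bigcup\mathcal R\Big|\ge|\Gamma|/g\qquad\text{and}\qquad\|\mathcal R\|\le g|\Gamma|.$$

The second condition holds whenever every box has safety rate at least $1/g$. The boxes need not be aligned, have a minimum size, or arise from recursive splitting.

**Definition 2 (Compact AllDNN-Verification).**

**Input:** A ReLU network and an integer $m$ in unary, with the promise that $\Gamma$ can be partitioned into at most $m$ boxes that are $(1/m)$-aligned.

**Output:** A $g$-weak enumeration of $\Gamma$ with as few boxes as possible.

Two upper bounds are standard.

**Proposition 1.** *Fix $d$. For inputs as in Definition 2, one can compute in polynomial time a partition of $\Gamma$ into at most $m^d$ boxes, and an exact cover of $\Gamma$ by at most $m(1+d\ln m)$ possibly overlapping boxes.*

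*Proof.* Evaluate the network at the centers of the $m^d$ grid cubes. The safe cubes form the partition. For the cover, run greedy set cover on the safe aligned boxes, of which there are at most $m^{2d}$. ∎

### Hardness of Compact AllDNN-Verification

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all fixed integers $g\ge2$ and $d\ge g^C$. Given $m$ in unary and a list of at most $m$ boxes in $[0,1]^d$, all $(1/m)$-aligned and with union $\Gamma$, it is NP-hard to distinguish:*

- *(Yes) $\Gamma$ can be partitioned into at most $m$ boxes that are $(1/m)$-aligned.*
- *(No) $\Gamma$ has no $g$-weak enumeration with at most $m^g$ boxes.*

*This holds even if $|\Gamma|\ge m^{-1/g}$ and the volumes of the listed boxes sum to at most $(1+m^{-c_0})|\Gamma|$, where $c_0=c_0(g,d)>0$.*

**Corollary 3.** *There is $\gamma>0$ such that the following holds for every sufficiently large fixed $d$ and every constant $A$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on all inputs as in Definition 2, at most $A\,m^{d^\gamma}$ disjoint boxes that have safety rate at least $d^{-\gamma}$ and cover a fraction $d^{-\gamma}$ of $\Gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm does so with probability at least $2/3$.*

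*Proof.* Let $g=\lfloor d^{1/C}\rfloor$ and $\gamma=1/(2C)$, so that $d^\gamma+1\le g$ for large $d$. Instances of Theorem 2 with $m<A$ have bounded size, so assume $m\ge A$. If the listed boxes are $r=\prod_c[l_{rc},u_{rc}]$, then
$$\mathcal N(x)=\max_r\min_c\min\{x_c-l_{rc},\,u_{rc}-x_c\}$$
is computed by a ReLU network of polynomial size and has safe set $\Gamma$.

Run the algorithm within its time bound. Accept if it returns a $g$-weak enumeration with at most $m^g$ boxes, which can be checked in polynomial time using the $m^d$ grid cubes. This distinguishes the two cases. ∎

## A Reduction via Hidden Variables

The safe set in Theorem 2 will be a union of slightly overlapping pieces, each belonging to an *owner*. When two pieces overlap, one of the two owners must refine its boxes so as to avoid the other. Each refinement multiplies the number of boxes by a power of $m$, so an owner must avoid all its competitors with a few well-chosen refinements. We first prove that this choice is hard in the abstract, and then realize it with boxes.

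### Hint Systems

We begin with a form of Label Cover that stays hard when most vertices are deleted.

**Lemma 4.** *Fix integers $k,\tau\ge2$. Consider $k$-partite graphs with a map $\varphi_{uv}$ on an alphabet $\Sigma$ for each ordered pair of adjacent vertices, where $|\Sigma|$ and the maximum degree $\Delta$ are at most $(k\tau)^{O(1)}$. It is NP-hard to distinguish:*

- *(Yes) There are labels $\ell_u$ with $\varphi_{uv}(\ell_u)=\varphi_{vu}(\ell_v)$ on every edge.*
- *(No) For every set $W$ containing at least a fraction $2/k$ of the vertices, and all lists $J_u\subseteq\Sigma$ of size at most $\tau$, some edge $uv$ inside $W$ has $\varphi_{uv}(J_u)\cap\varphi_{vu}(J_v)=\emptyset$.*

*Proof.* Take Label Cover with $\delta=1/(k\tau^2)$ and use the vertex set $\mathcal A\times[k]$. Join $u=(a,\sigma)$ and $v=(a',\sigma')$ if $\sigma\ne\sigma'$ and $a,a'$ have a common neighbor, allowing $a=a'$. Let $\varphi_{uv}(\ell)$ be the tuple of the values $\pi_{ab}(\ell)$ over all common neighbors $b$. The Yes case is immediate.

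Suppose that $W$ and some lists violate the No condition. We may assume that the lists are nonempty. For each $b\in\mathcal B$, fix if possible some $(a_b,\sigma_b)\in W$ with $a_b$ adjacent to $b$, and put $J_b=\pi_{a_bb}(J_{(a_b,\sigma_b)})$. If $ab$ is an edge, $(a,\sigma)\in W$ and $\sigma\neq\sigma_b$, then $\pi_{ab}(J_{(a,\sigma)})$ meets $J_b$.

A random edge $ab$ and a random $\sigma$ satisfy these conditions with probability at least $2/k-1/k$. Hence, if we choose $\sigma$ at random and draw labels at random from the lists, we satisfy at least a fraction $\delta$ of the edges in expectation. This is a contradiction. ∎

**Definition 3 (Hint system).** A hint system has $n$ *owners*, a set $Z$ of *variables*, a set $E$ of *items*, and $k$ *sides*. Each owner $i$ has:

- a side $\sigma_i\in[k]$ and a set $V_i\subseteq E$;
- an assignment $f_i$ to a set $Z_i\subseteq Z$;
- a *home variable* $z_i\in Z_i$, with $f_i(z_i)=i$.

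Several owners may share a home variable, but no owner assigns a home variable other than its own. Distinct owners are *compatible* if their assignments agree on their common variables. We require compatible owners to be on different sides.

Note that $z_i\notin Z_j$ whenever $i$ and $j$ are compatible.

**Lemma 5.** *Fix integers $k\ge8$ and $t\ge2$. For hint systems with $k$ sides and $|Z|,|E|\le(kt)^{O(1)}$, it is NP-hard to distinguish:*

- *(Yes) There are items $e_i$ such that $e_i\in V_j$ or $e_j\in V_i$ for all compatible $i,j$.*
- *(No) For every set $W$ of at least $8n/k$ owners, and all sets $T_i\subseteq E$ of size at most $t$, there are compatible $i,j\in W$ with $T_i\cap V_j=T_j\cap V_i=\emptyset$.*

*Proof.* Apply Lemma 4 with $\tau=4t+2$. Choose a coloring $\chi$ with $\Delta^2+1$ colors in which vertices at distance one or two get different colors. For an integer $Q$, set
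$$L=8k\Delta t,\qquad\theta=Q^{-(2t+1)},\qquad\nu=\lceil\log_2(4/\theta)\rceil.$$
We can choose $Q\le(kt)^{O(1)}$ so that
$$Q\ge k,\qquad Q>(\Delta^2+1)|\Sigma|,\qquad\sqrt Q\ge8|\Sigma|L\nu.$$

*Construction.* Let $E=[\Delta^2+1]\times\Sigma\times[Q]$. An owner is a triple $i=(u,y,h)$, where $u$ is a vertex, $y\in[Q]^\Sigma$ and $h:E\to[L]$. It has the side of $u$, and $V_i=h^{-1}(1)$. Write $e_i(\ell)=(\chi(u),\ell,y_\ell)$.

There is one variable for each color, each unordered pair of colors, and each unordered pair of items. Owner $i$ makes three kinds of assignments:

1. It gives the value $i$ to its home variable $\chi(u)$.
2. For each color $\chi'\ne\chi(u)$, it gives to $\{\chi(u),\chi'\}$ the set consisting of $u$ and its neighbor of color $\chi'$, if there is one.
3. For each neighbor $v$, all $\ell,\ell'$ with $\varphi_{uv}(\ell)=\varphi_{vu}(\ell')$, and each item $e'=(\chi(v),\ell',\cdot)\notin V_i$, it gives the value $u$ to $\{e_i(\ell),e'\}$.

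The first two rules make owners at $u$ and $v$ incompatible unless $uv$ is an edge. For an edge, only the third rule can cause a conflict. Thus $i$ at $u$ and $j$ at $v$ are compatible exactly when $uv$ is an edge and
$$\varphi_{uv}(\ell)=\varphi_{vu}(\ell')\ \Longrightarrow\ e_i(\ell)\in V_j\ \text{ or }\ e_j(\ell')\in V_i\tag{1}$$
for all $\ell,\ell'$. In the Yes case, take $e_i=e_i(\ell_u)$.

*Decomposition in the No case.* Fix $W$ and the sets $T_i$. Call a vertex $u$ *dense* if $W$ has density at least $4/k$ among the owners at $u$. At least a fraction $4/k$ of the vertices are dense.

At a dense vertex, group the members of $W$ into *fibers* according to the pair $(y,T_i)$. Discard each fiber that contains less than a fraction $\theta$ of all maps $h$. There are at most $(|E|+1)^t\le Q^{2t}$ possible sets $T_i$, so this loses density at most $1/Q$.

Next, for each set $T$, repeat the following step while the remaining owners with $T_i=T$ have density at least $\theta$. Choose an inclusion-maximal $J\subseteq\Sigma$ such that some value of $y_J$ is shared by at least a fraction $Q^{-|J|/2}$ of them. Remove the owners with that value, and call them a *class*.

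Every class is a union of fibers. Its density is at least $\theta Q^{-|J|/2}$ and at most $Q^{-|J|}$, so $|J|\le\tau$. By maximality, a uniform member of the class satisfies
$$\Pr[y_{J'}=\xi]\le Q^{-|J'|/2}\quad\text{for all }J'\subseteq\Sigma\setminus J\text{ and all }\xi.\tag{2}$$
The owners left over have density at most $1/Q$. Hence the classes have total density at least $4/k-2/Q\ge2/k$.

*Choice of an edge.* Independently at each dense vertex $u$, pick a class $X_u$ with probability proportional to its size. Let $T_u$ and $J_u$ be its two sets. Call $u$ *clean* if at most $1/8$ of the owners $i\in X_u$ have $V_i$ meeting $T_v$ for some dense neighbor $v$.

For fixed choices at the neighbors, a uniform owner at $u$ has this property with probability at most $\Delta t/L=1/(8k)$. The expected fraction in $X_u$ is therefore at most $1/16$, and $u$ is clean with probability at least $1/2$. Fix an outcome in which at least a fraction $2/k$ of all vertices are clean. Lemma 4 gives adjacent clean vertices $u,v$ with $\varphi_{uv}(J_u)\cap\varphi_{vu}(J_v)=\emptyset$. Define
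$$A_u=\{\ell:\varphi_{uv}(\ell)\notin\varphi_{uv}(J_u)\},\qquad A_v=\{\ell':\varphi_{vu}(\ell')\in\varphi_{uv}(J_u)\}.$$
Then $A_u\cap J_u=A_v\cap J_v=\emptyset$. Moreover, (1) holds as soon as $e_i(A_u)\subseteq V_j$ and $e_j(A_v)\subseteq V_i$.

*Choice of the two owners.* Let $y,y'$ be the vectors of independent uniform members of $X_u$ and $X_v$. Let $\mathcal H(y)$ consist of the maps $h$ with $(u,y,h)\in X_u$ and $h^{-1}(1)\cap T_v=\emptyset$. Since $u$ is clean, with probability at least $3/4$ this set contains at least half of its fiber, and so has density at least $\theta/2$.

Fix such a $y$, and put $Y=\{(\chi(v),\ell',y'_{\ell'}):\ell'\in A_v\}$. We claim that
$$\Pr_{y'}\big[\text{no }h\in\mathcal H(y)\text{ has }Y\subseteq h^{-1}(1)\big]<1/4.\tag{3}$$
Suppose not, and condition $y'$ on this event. By (2), $\Pr[Y_0\subseteq Y]\le(4/\sqrt Q)^{|Y_0|}$ for every set $Y_0$.

Let $V$ contain each item independently with probability $p=1/(L\nu)$, and let $X=p^{-|A_v|}\Pr_Y[Y\subseteq V]$. Then $\mathbb EX=1$. With $Y'$ an independent copy of $Y$,
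$$\mathbb EX^2=\mathbb E\,p^{-|Y\cap Y'|}\le\mathbb E\sum_{Y_0\subseteq Y\cap Y'}p^{-|Y_0|}\le\Big(1+\frac4{p\sqrt Q}\Big)^{|\Sigma|}<2.$$
By Cauchy–Schwarz, $V$ contains some possible value of $Y$ with probability at least $1/2$. For uniform $h$, the set $h^{-1}(1)$ stochastically dominates a union of $\nu$ independent copies of $V$. It therefore contains a possible value of $Y$ except with probability $2^{-\nu}<\theta/2$. In particular, this happens for some $h\in\mathcal H(y)$, contradicting the conditioning. This proves (3).

The same argument applies with $u$ and $v$ exchanged. The four failure probabilities sum to less than one, so some pair $y,y'$ admits suitable maps $h,h'$ on both sides. The owners $(u,y,h)$ and $(v,y',h')$ are as required. ∎

### Hidden Variables

If the variables of a hint system were ordinary coordinates, a box could avoid a competitor simply by restricting that competitor's home variable. The following gadget prevents this.

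Let $S_1,\dots,S_M$ be pairwise intersecting subsets of a set $U$. Each element of $U$ holds one bit for every pair $\{s,s'\}\subseteq[M]$. The parity of the bits for this pair over $S_s\cap S_{s'}$ decides a *duel* between $s$ and $s'$. An index is the *winner* if it wins all its duels. There is at most one winner, and reading $S_s$ shows whether it is $s$. Under uniform bits, the duels are independent and fair.

In the *planted experiment* we choose $s\in[M]$ uniformly and draw uniform bits conditioned on $s$ being the winner. We also choose a uniform *pivot* $w\in S_s$. An assignment $\xi$ to all bits held by a set $H\subseteq U$ is *$\beta$-blind* if
$$\Pr_{\rm planted}[\text{the bits agree with }\xi\text{ and }w\notin H]\ \ge\ (1-\beta)\Pr_{\rm uniform}[\text{the bits agree with }\xi].$$

**Lemma 6.** *Let $\kappa\ge1$ and $0<\beta\le1$. There is such a set system, with $|U|=O((\kappa/\beta)^3)$, with $M$ a power of two, and with all sets of the same size $b$, that has the following property. With probability at least $1-\beta$, all restrictions of uniformly random bits to sets of size at most $\kappa b$ are $\beta$-blind.*

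*Proof.* Put $\rho=\lceil8\kappa/\beta\rceil\ge8$, $D=2\rho$, $M=2^{8\rho}$ and $b=384\rho^2$. Let $U=[b]\times[\rho]$, and let the $S_s$ be the graphs of independent uniform maps $[b]\to[\rho]$. We need three properties:

1. Every element lies in at most $2M/\rho$ sets.
2. More than half of each set is covered by any $D$ of the other sets.
3. Every two sets intersect.

Since $(1-1/\rho)^D<1/4$, the Chernoff–Hoeffding bounds show that these fail with probabilities at most $b\rho\,e^{-M/(3\rho)}$, $M^{D+1}e^{-b/8}$ and $M^2e^{-b/\rho}$. The sum is below one, so we may fix a system with all three.

Fix $H$ with $|H|\le\kappa b$. Let $h_s=|S_s\cap H|/b$. By property 1, the average of $h_s$ is at most $2\kappa/\rho\le\beta/4$. Say that a duel is *decided* if $S_s\cap S_{s'}\subseteq H$, and let $d_s$ count the decided duels of $s$. By property 2, $d_s<D$ whenever $h_s\le1/2$.

By Bayes' rule, the ratio of the planted to the uniform probability in the definition of blindness is at least
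$$X=\frac1M\sum_{s:\,h_s\le1/2}(1-h_s)\,2^{d_s}\,\mathbf 1[s\text{ wins its decided duels}].$$
For uniform bits,
$$\mathbb EX\ge\frac1M\sum_{s=1}^M(1-2h_s)\ge1-\beta/2.$$
The variable $X$ depends on at most $MD$ independent duels, and each changes it by at most $2^D/M$. McDiarmid's bounded differences inequality gives
$$\Pr[X<1-\beta]\le\exp\Big(-\frac{\beta^2M}{2D\,4^D}\Big)\le\exp\big(-16\cdot2^{4\rho}/\rho^3\big).$$
There are at most $2^{384\rho^3}$ sets $H$. For $\rho\ge8$, the union bound over them is less than $8/\rho\le\beta$. ∎

### Construction of the Safe Region

Fix $g\ge2$. Take a hint system from Lemma 5 with
$$k=256g,\qquad t=1536g^2k^2.$$
Put $q=|Z|(|E|+1)$ and apply Lemma 6 with
$$\kappa=24gk^2q|Z|,\qquad\beta=\frac1{128g|Z|}.$$
Finally, let $b'=|Z|b$ and $B=4k^2qb'$. We will use the identities
$$6gB=\kappa b=24gk^2q\cdot b'.\tag{4}$$

**Cells.** We first work in a finite product space $\Omega=\prod_c\Omega_c$ with uniform measure $\mu$. Its coordinates are called *cells*, and each has a weight $\mathrm{wt}(c)$.

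- A *variable cell* $(z,w)\in Z\times U$ has weight $1$. It holds the bits of element $w$ in a separate gadget for $z$, together with a residue modulo $N_z$. If the gadget has winner $s$, the *value* of $z$ is the sum of the residues over $\{z\}\times S_s$.
- A *hint cell* $(e,\sigma,o)\in E\times[k]\times[q]$ has weight $b'$. It holds a *pointer* in $[M]$ for each $z\in Z$. We call $o$ its *column*.

The number of cells is $|Z||U|+|E|kq\le g^C$ for an absolute constant $C$. We add cells of weight $1$ with one-letter alphabets until there are exactly $d$.

A *subcube* fixes the contents of some cells, which it is said to *read*, and leaves the others free. Its weight is the total weight of the cells it reads.

**Witnesses.** A *witness* $\omega$ of owner $i$ consists of $i$, a column $o$, indices $(s_z)_{z\in Z_i}$ in $[M]$, and a tag in $[\lambda_i]$, where
$$\lambda_i=(2^{M-1}n/M)^{|Z_i|}M^{|V_i|}.$$
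The tag serves only to equalize volumes. Put $\eta=1/(32g^3n)$, and let $N$ be the total number of witnesses divided by $\eta$.

For a home variable set $N_z=N$, and give all witnesses distinct *names* modulo $N$. For any other variable set $N_z=n$, and identify the at most $n$ values assigned to it with distinct residues.

Let $\Gamma_\omega\subseteq\Omega$ be defined by three conditions:

1. For each $z\in Z_i$, the winner of $z$ is $s_z$.
2. The value of $z_i$ is the name of $\omega$, and each other $z\in Z_i$ has value $f_i(z)$.
3. For each $e\in V_i$, the pointer for $z_i$ in the cell $(e,\sigma_i,o)$ equals $s_{z_i}$.

These conditions involve cells of total weight at most $(|E|+1)b'$. Fixing those cells in all admissible ways partitions $\Gamma_\omega$ into *basic subcubes*.

Let $\Gamma_i$ be the union of the sets $\Gamma_\omega$ over the witnesses of $i$, and let $\widehat\Gamma=\bigcup_i\Gamma_i$. We say that $i$ *holds* at the points of $\Gamma_i$. The sets $\Gamma_\omega$ of one owner are disjoint by condition 2, and they have equal measure. Hence
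$$\mu(\Gamma_i)=qM^{|Z_i|}\lambda_i\cdot2^{-(M-1)|Z_i|}\,n^{1-|Z_i|}N^{-1}M^{-|V_i|}=qn/N,$$
which does not depend on $i$.

Incompatible owners never hold together. If $j$ is compatible with $i$, the cells of $z_j$ are uniform given $\Gamma_i$. Each witness $\omega$ of $j$ then has $\mu(\Gamma_\omega\mid\Gamma_i)\le1/N$. So, given $\Gamma_i$, another owner holds with probability at most $\eta$, and
$$\mu(\widehat\Gamma)\ge(1-\eta)\sum_i\mu(\Gamma_i).\tag{5}$$

**Embedding in the unit cube.** Set
$$K=8dg^2,\qquad P=K^2n|\Omega|,\qquad m=P^{B+1}.$$
Divide coordinate $c$ of $[0,1]^d$ into $P^{\mathrm{wt}(c)}$ equal *periods*. Divide each period into equal *slots*, one for each letter of $\Omega_c$. Reading the slots defines, away from their boundaries, a measure-preserving map $[0,1]^d\to\Omega$. A subcube of weight $B_0$ pulls back to $P^{B_0}$ disjoint boxes, all $(1/m)$-aligned. We take these boxes to be closed.

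The reduction outputs $m$ and the pullbacks of all basic subcubes. There are at most $n|\Omega|$ basic subcubes, so the list has at most $m$ boxes. Their union $\Gamma$ satisfies
$$|\Gamma|=\mu(\widehat\Gamma)\ge1/|\Omega|\ge4g/P.\tag{6}$$

### Theoretical Guarantees

**Lemma 7 (Completeness).** *In the Yes case of Lemma 5, $\Gamma$ can be partitioned into at most $m$ boxes that are $(1/m)$-aligned.*

*Proof.* The owners that hold at a point $x\in\widehat\Gamma$ are pairwise compatible, so there are at most $k$ of them. Draw an arc $j\to j'$ between two of them if $e_j\in V_{j'}$. Every pair is joined by an arc. Hence there is a unique strongly connected component with no outgoing arc, and it is reachable from every holding owner. Assign $x$ to the least owner in this component, in some fixed order.

Inside a basic subcube of owner $i$, we decide whether $x$ is assigned to $i$ by adaptively reading further cells. Given a holding owner $j$, we find its out-neighbors in three steps.

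1. Read the $kq$ hint cells $(e_j,\cdot,\cdot)$. This has weight $kqb'$.
2. For each of these cells and each $z\in Z$, read $\{z\}\times S_s$, where $s$ is the pointer for $z$. This has weight at most $kq|Z|b=kqb'$. It shows whether $s$ is the winner of $z$ and, if so, gives the value of $z$.
3. For each home variable whose value has been found and names a witness $\omega$, test whether $x\in\Gamma_\omega$. This has weight at most $|Z|(|E|+1)b'=qb'$.

By conditions 2 and 3 in the definition of $\Gamma_\omega$, every holding owner $j'$ with $e_j\in V_{j'}$ is found.

Starting from $i$, at most $k$ such rounds reveal all owners reachable from $i$. This determines the owner to which $x$ is assigned. The total weight read, including the basic subcube, is at most $(3k^2+1)qb'\le B$.

The leaves of these decision trees at which $x$ is assigned to the starting owner partition $\widehat\Gamma$ into subcubes of weight at most $B$. There are at most $|\Omega|$ of them, so their pullbacks consist of at most $|\Omega|P^B\le m$ boxes. ∎

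For the converse, we first pass from arbitrary boxes to subcubes.

**Lemma 8.** *Suppose that $\Gamma$ has a $g$-weak enumeration with at most $m^g$ boxes. Then there is a family $\mathcal F$ of disjoint subcubes of weight at most $6gB$ with*
$$\mu\Big(\widehat\Gamma\cap\bigcup\mathcal F\Big)\ge\frac{\mu(\widehat\Gamma)}{4g},\qquad\mu\Big(\bigcup\mathcal F\Big)\le4g^2\mu(\widehat\Gamma).$$

*Proof.* Replace the boxes by their interiors, and discard those of volume below $|\Gamma|/(4gm^g)$. This loses volume at most $|\Gamma|/(4g)$. By (6), each remaining box has volume at least $P^{-g(B+1)-1}$.

Call coordinate $c$ of a box *short* if its interval has length less than $K$ periods, and *long* otherwise. Since $P\ge K^2$, a short interval has length at most $P^{-\mathrm{wt}(c)/2}$. The short coordinates of a box therefore have total weight at most $2g(B+1)+2\le6gB$.

Trim every long interval to a whole number of periods. This removes at most a fraction $2d/K$ of each box, hence at most $|\Gamma|/(4g)$ in total. The trimmed boxes cover volume at least $|\Gamma|/(2g)$ of $\Gamma$, and their total volume is at most $g|\Gamma|$.

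In each coordinate, a uniform point is given by an independent period, slot, and offset within the slot. Fix all periods and offsets. Each trimmed box then becomes either empty or a product subset of $\Omega$ that is unrestricted in its long coordinates. These subsets are disjoint.

Let $G$ be their union. For random periods and offsets,
$$\mathbb E\Big[\mu(G\cap\widehat\Gamma)-\frac{\mu(G)}{4g^2}\Big]\ge\frac{\mu(\widehat\Gamma)}{4g}.$$
An outcome attaining at least this value satisfies both required inequalities. Finally, split each product set into subcubes by fixing its short coordinates. ∎

**Lemma 9 (Soundness).** *In the No case of Lemma 5, there is no family $\mathcal F$ as in Lemma 8.*

*Proof.* Suppose that $\mathcal F$ exists. We will find two distinct members that intersect.

*Attributing subcubes to owners.* Let $\mathcal F_i$ consist of the members of $\mathcal F$ that, for some $s$, read all of $\{z_i\}\times S_s$ and make $s$ the winner of $z_i$.

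Let $F\in\mathcal F\setminus\mathcal F_i$, and let $\omega$ be a witness of $i$. Either $F$ misses $\Gamma_\omega$, or it leaves free one of the residues that must sum to the name of $\omega$. In both cases $\mu(F\cap\Gamma_\omega)\le\mu(F)/N$. Summed over all such $i,\omega,F$, these intersections have measure at most
$$\eta\cdot4g^2\mu(\widehat\Gamma)\le\mu(\widehat\Gamma)/(8g).$$
Hence $\sum_i\mu(\Gamma_i\cap\bigcup\mathcal F_i)\ge\mu(\widehat\Gamma)/(8g)$. Put $p_i=\mu(\bigcup\mathcal F_i\mid\Gamma_i)$. Since all $\Gamma_i$ have equal measure, (5) gives
$$\frac1n\sum_ip_i\ge\frac1{16g}.\tag{7}$$

*Coupling all owners.* Run the planted experiment independently for every $z\in Z$, obtaining bits, a winner $s_z$ and a pivot $w_z$. Fill in all residues and pointers uniformly, which gives a point $x\in\Omega$. Independently choose a uniform column $o_\sigma$ for each side and a uniform tag for each owner.

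Let $\omega_i$ be the witness of $i$ with column $o_{\sigma_i}$, indices $(s_z)_{z\in Z_i}$ and the chosen tag. We obtain a point $x^i\in\Gamma_{\omega_i}$ from $x$ by two kinds of changes:

- For each $z\in Z_i$, reset the residue in $(z,w_z)$ so that $z$ has the required value.
- For each $e\in V_i$, reset the pointer for $z_i$ in $(e,\sigma_i,o_{\sigma_i})$ to $s_{z_i}$.

Let $F_i$ be the member of $\mathcal F$ containing $x^i$, if there is one. Define
$$T_i=\{e\in E:\ F_i\text{ reads }(e,\sigma,o_\sigma)\text{ for some }\sigma\ne\sigma_i\},$$
with $T_i=\emptyset$ if $F_i$ does not exist. Call $i$ *good* if:

(a) $F_i$ exists, belongs to $\mathcal F_i$, and reads no pivot cell $(z,w_z)$ with $z\notin Z_i$;

(b) $|T_i|\le t$.

*Many owners are good.* On the hint cells and the cells of variables in $Z_i$, the point $x^i$ has the same distribution as under $\mu(\cdot\mid\Gamma_i)$. The other gadgets are independent of these cells and of one another. They are planted in $x^i$, whereas they are uniform under $\mu(\cdot\mid\Gamma_i)$.

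Suppose that the bits fixed by $F\in\mathcal F_i$ are $\beta$-blind in every gadget $z\notin Z_i$. Then
$$\Pr\big[x^i\in F\text{ and }F\text{ reads no }(z,w_z)\text{ with }z\notin Z_i\big]\ge(1-\beta)^{|Z|}\mu(F\mid\Gamma_i).$$
By (4), every member of $\mathcal F$ reads at most $\kappa b$ cells of each gadget. By Lemma 6, the members that are not blind in all these gadgets lie in a set of conditional measure at most $|Z|\beta$. Since the members are disjoint, (a) holds with probability at least
$$p_i-2|Z|\beta=p_i-\frac1{64g}.$$

Again by (4), $F_i$ reads at most $24gk^2q$ hint cells. The point $x^i$, and hence $F_i$, is independent of the columns $o_\sigma$ with $\sigma\ne\sigma_i$. Thus $\mathbb E|T_i|\le24gk^2$, and (b) fails with probability at most $24gk^2/t=1/(64g)$.

By (7), the expected fraction of good owners is at least $1/(32g)=8/k$. Fix an outcome with at least this fraction.

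*The collision.* Lemma 5 gives compatible good owners $i,j$ with $T_i\cap V_j=T_j\cap V_i=\emptyset$. Their common variables are not home variables, and both owners reset them in the same way. So $x^i$ and $x^j$ can differ only in the following cells, and in their counterparts with $i$ and $j$ exchanged:

- The cells $(z,w_z)$ with $z\in Z_i\setminus Z_j$. By (a), $F_j$ does not read them.
- The cells $(e,\sigma_i,o_{\sigma_i})$ with $e\in V_i$. Since $\sigma_i\ne\sigma_j$ and $e\notin T_j$, $F_j$ does not read them.

Therefore $F_i$ and $F_j$ agree on every cell that both read, so they intersect.

They are also distinct. Since $x^i\in F_i\in\mathcal F_i$ and winners are unique, $F_i$ reads all of $\{z_i\}\times S_{s_{z_i}}$, including the pivot. By (a), $F_j$ does not read this pivot, because $z_i\notin Z_j$. This contradicts the disjointness of $\mathcal F$. ∎

*Proof of Theorem 2.* For fixed $g$ and $d$, the gadget of Lemma 6 has constant size, and $N$, $|\Omega|$ and $m$ are polynomial in $n$. The reduction thus runs in deterministic polynomial time. Lemma 7 gives the Yes case, and Lemmas 8 and 9 give the No case.

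By (6), $|\Gamma|\ge1/P\ge m^{-1/g}$. The volumes of the listed boxes sum to $\sum_i\mu(\Gamma_i)$, which is at most $(1+1/n)|\Gamma|$ by (5). Since $m$ is polynomial in $n$, we have $1/n\le m^{-c_0}$ for a suitable $c_0>0$. ∎

## Discussion

We studied whether the relaxations behind probabilistic enumeration allow a solver to compete with the best partition of the safe set. In large fixed dimension they do not. Unless P = NP, the attainable exponent lies between $d^\gamma$ and $d$ for every requirement from exact enumeration down to coverage and safety rate $d^{-\gamma}$. This applies to every polynomial-time splitting heuristic and to methods that do not split at all. On our instances, an exact verifier for boxes would not help, since it can be simulated in polynomial time. Allowing overlaps, as RF-ProVe does, removes the obstruction.

The result has three limitations. It is a worst-case statement, and our value of $\gamma$ is too small to say anything about the dimensions of current benchmarks. Coverage is measured relative to the safe set, which in our instances has volume at least $m^{-1/g}$ but not constant volume. Finally, the output regions are axis-parallel boxes. It remains open whether the same hardness holds for safe sets of constant volume, or for enumeration by disjoint convex polytopes.
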